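# EMPIRICAL BAYES ON THE SPHERE WITH AN UNKNOWN SAMPLING DENSITY: GENERIC IDENTIFIABILITY AND RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Directions drawn from an unknown prior are each observed once, with a rotationally symmetric error whose law is also unknown. Suppose that no Legendre coefficient of the error vanishes and that the prior is carried by a given connected Lipschitz region $K\subset S^2$. We show that prior and error law are identifiable within a prevalent ("almost every") set of priors if and only if $K\ne-K$. Thus it suffices to know one cap, however small, that the prior avoids.

Given such a cap, a single estimator is consistent for all priors satisfying two explicit generic conditions. Its rate is polynomial if the error coefficients have a polynomial lower bound. It yields an asymptotically optimal empirical Bayes rule if the error has a square integrable density. On quantitative classes of these priors, with errors no smoother than a Fisher–von Mises law, the minimax Wasserstein risk has exact order $(\log\log n)^{3/2}/\log n$. With a known Fisher–von Mises law the order is $\log\log n/\log n$.

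*AMS subject classifications.* Primary 62G05, 62C12; secondary 62H11, 30D15.

*Key words and phrases.* Blind deconvolution, directional data, prevalence, spherical harmonics.

## 1. Introduction

Nonparametric empirical Bayes estimation of a prior on $S^2$ was introduced by Healy and Kim (1996). A direction $\mu$ is drawn from a prior $G$, and $X$ is drawn from a density $f(\mu^tx)$. The prior is recovered by dividing the empirical spherical transform of the data by the transform of $f$. The theory was developed by Healy, Hendriks and Kim (1998), Kim and Koo (2002) and Kerkyacharian, Pham Ngoc and Picard (2011). Jaffe, Santoro and Sen (2026) study empirical Bayes denoising on compact manifolds. In these works the error model is specified in advance. Delattre, Hoffmann, Picard and Vareschi (2012) and, on the circle, Johannes and Schwarz (2013) replace this knowledge by a separate experiment on the error.

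We ask whether the original sample alone is enough. There is a reason for hope in the convolution lemma of Healy and Kim. At degree $l$ the prior has $2l+1$ coefficients, and the error multiplies all of them by one number. The data therefore reveal the line spanned by each coefficient vector, whatever the error is. The question is when these lines determine the prior, and how stably.

The closest earlier results are Euclidean. Meister (2007) uses compact support and partial knowledge of the error transform. Schwarz and Van Bellegem (2010) use a gap in the support to identify the variance of a normal error. Delaigle and Hall (2016) treat an unknown symmetric error on the line, for signals with no symmetric factor. Gassiat, Le Corff and Lehéricy (2022) treat an unknown error with independent blocks of coordinates and obtain logarithmic rates. Capitao-Miniconi and Gassiat (2023) apply that model to signals on a sphere, with error added in the ambient space.

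The cross relations that we use come from multichannel signal processing [Xu, Liu, Tong and Kailath (1995)]. Jang and Ye (2007) observed that a radially symmetric blur turns a single planar image into a multichannel problem.

Euclidean arguments can use a continuum of frequencies, whereas on the sphere only integer degrees are seen. For a prior carried by a cap of radius $R$, the coefficients are values of entire functions of exponential type $R$, and the cross relations have type $2R$. Once the cap exceeds a hemisphere, these relations are sampled too sparsely for the usual uniqueness theorems to apply. Our main technical result overcomes this for every $R<\pi$, with only a polynomial loss of precision.

Two limitations should be stated. Some priors must be excluded, since part of the error can always be absorbed into the prior. Our results are therefore generic, with explicit sufficient conditions. Also, the estimator is defined by a nonconvex search, and we make no claim about its computational cost.

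The paper is arranged as follows. Section 2 extends the spherical transform to complex degrees. Section 3 states the identifiability criterion and constructs the estimator. Section 4 treats the empirical Bayes rule and the Fisher–von Mises case. Section 5 proves the stability inequality on which the positive results rest. Sections 6 and 7 contain the statistical proofs, and genericity is proved in the Appendix.

## 2. Fourier analysis on the sphere with a complex degree

Let $d\omega$ be area on $S^2$, normalized to total mass 1, and let $\theta,\phi$ be colatitude and longitude. Put $e_q(\phi)=\cos q\phi$ for $q\ge0$ and $e_q(\phi)=\sin|q|\phi$ for $q<0$. For integers $q\ge0$ and $z\in\mathbf C$, the Mehler–Dirichlet formula [Olver et al. (2010), 14.12.1] reads

$$P^{-q}_{z-1/2}(\cos\theta)=\frac{\sqrt{2/\pi}}{\Gamma(q+1/2)\sin^q\theta}\int_0^\theta(\cos t-\cos\theta)^{q-1/2}\cos zt\,dt.\tag{1}$$

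We use the real harmonics $Y^l_q=\nu_{lq}P_l^{-|q|}(\cos\theta)e_q(\phi)$, $|q|\le l$, where $\nu_{l0}=1$ and otherwise $\nu_{lq}^2=2(l+|q|)!/(l-|q|)!$. The vectors $Y^l=(Y^l_q)_q$ satisfy $Y^l(x)^tY^l(y)=P_l(x^ty)$, so they have length 1. For a finite signed measure $G$, put $\hat G^l=\int Y^l\,dG$. The component of $G$ of degree $l$ is $(2l+1)(\hat G^l)^tY^l$, and its squared $L^2$ norm is $(2l+1)\|\hat G^l\|^2$.

A *sampling law* $f$ is a distribution for the angle between $X$ and $\mu$, with $X$ rotationally symmetric about $\mu$. It need not have a density. Put $\hat f^l=EP_l(\mu^tX)$, and call $f$ *nondegenerate* if $\hat f^l\ne0$ for all $l$. The marginal distribution $m=f*G$ satisfies

$$\hat m^l=\hat f^l\hat G^l.\tag{2}$$

Let $K_R=\{\theta\le R\}$ with $R<\pi$. For $G$ carried by $K_R$, define

$$F_q(z)=F_q(z;G)=\int P^{-|q|}_{z-1/2}(\cos\theta)e_q(\phi)\,dG,\qquad F=(F_{-1},F_0,F_1).$$

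By (1),

$$F_q(z)=\int_{[-R,R]}e^{izt}\,d\alpha_q(t)\tag{3}$$

for a real even measure $\alpha_q$. Its total variation is at most that of $G$ times $\max_{\theta\le R}P_{-1/2}^{-|q|}(\cos\theta)$. Thus $F_q$ is even and entire, and both it and its derivative are $O(e^{R|\operatorname{Im}z|})$. Writing $z_l=l+1/2$ for $l\in\mathbf Z$, we have

$$F_q(z_l)=\hat G^l_q/\nu_{lq}\quad\text{for }l\ge|q|,\qquad\text{where }\nu_{lq}\ge1.\tag{4}$$

Let $PW$ be the space of entire functions of exponential type at most $\pi$ that are square integrable on $\mathbf R$. By the Paley–Wiener theorem and Parseval's identity, every $E\in PW$ satisfies

$$|E(z)|\le e^{\pi|\operatorname{Im}z|}\Big(\sum_{l\in\mathbf Z}|E(z_l)|^2\Big)^{1/2}.\tag{5}$$

For $0<r<\pi$ and an integer $b\ge0$, put $\beta_{r,b}(t)=(\cos t-\cos r)^b1_{\{|t|\le r\}}$ and $\hat\beta_{r,b}(z)=\int e^{izt}\beta_{r,b}(t)\,dt$. The following lemma is proved in the Appendix.

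**LEMMA 2.1.** (i) *If $b\ge|q|$, the measure*

$$(\cos\theta-\cos r)_+^{\,b-|q|-1/2}\,\sin^{|q|}\theta\;e_q(\phi)\,d\omega\tag{6}$$

*has $F_q$ equal to a positive multiple of $\hat\beta_{r,b}$, and $F_j=0$ for $j\ne q$.*

(ii) *Each of the point masses at $r$ and $-r$ equals $D_1\beta_{r,b}+D_2\beta_{r,b+1}$ for some differential operators $D_1,D_2$ with constant coefficients. Hence, with constants depending on $r$ and $b$,*

$$|\hat\beta_{r,b}(z)|+|\hat\beta_{r,b+1}(z)|\ge c(1+|z|)^{-C}e^{r|\operatorname{Im}z|}.$$

## 3. Identification and estimation

A *region* is the closure of a nonempty connected open subset of $S^2$ with Lipschitz boundary. The whole sphere is allowed.

We give "almost every prior" the meaning of Hunt, Sauer and Yorke (1992). Fix a region $K$ and any integer $s\ge0$. Let $\mathcal S$ be a Borel set of finite signed measures on $K$, invariant under multiplication by positive constants. Call $\mathcal S$ *prevalent* if there is a finite dimensional space $V$ of $C^s$ functions supported in $K$ such that, for every finite signed measure $\tau$ on $K$,

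$$\tau+v\,d\omega\in\mathcal S\quad\text{for Lebesgue almost every }v\in V.$$

By Fubini's theorem, this property persists when $V$ is enlarged.

**THEOREM 3.1.** *Let $K$ be a region.*

(i) *If $K\ne-K$, there is a prevalent set $\mathcal S$ with the following property. If $G,G'\in\mathcal S$ are priors, $f$ is nondegenerate, $f'$ is any sampling law and $f*G=f'*G'$, then $G=G'$ and $f=f'$.*

(ii) *If $K=-K$, every prevalent set contains priors $G\ne G'$ with $f*G=f'*G'$, where $f$ is a Fisher–von Mises density and $f'$ is a smooth, positive, nondegenerate density.*

We now describe the good priors. Suppose that the prior is known to avoid the open cap of radius $\rho\in(0,\pi)$ about the south pole. Put

$$\eta=\rho/3,\qquad J=\lceil\pi/\eta\rceil,\qquad Q=2J.$$

Let $\sigma_r(k)=\sin(rk)/k$, with $\sigma_r(0)=r$.

**DEFINITION 3.2.** A finite signed measure is *regular of order* $a\in\{1,2,\dots\}$ if it is carried by $K_R$ for some $0<R\le\pi-\rho$ for which the following hold.

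(R1) For all $z\in\mathbf C$, $\ \|F(z)\|\ge(2+|z|)^{-a}e^{R|\operatorname{Im}z|}$.

(R2) If $R>\pi/3$, then for each integer $L\ge2$ and each set $\Lambda$ of consecutive integers in $[-L,L]$,

$$\det\Big[\sigma_\eta(k-l)\sum_{q=1}^QF_q(z_k)F_q(z_l)\Big]_{k,l\in\Lambda}\ge L^{-a|\Lambda|}\det\big[\sigma_{R+\eta}(k-l)\big]_{k,l\in\Lambda}.$$

A measure is *regular* if it is regular of some order. The priors that are regular of order $a$ form a class $\mathcal G_a$, which increases with $a$.

Condition (R1) excludes common zeros of the transforms, such as a rotationally symmetric factor would produce. Bounds of this kind go back to Hörmander (1967).

To interpret (R2), let $I(r)=[\pi-r,\pi+r]$. For $u\in\mathbf C^\Lambda$ put $T_u(t)=\sum_lu_le^{iz_lt}$ and $\|u\|_*=\|T_u\|_{L^2(I(R+\eta))}$. Define $S:(\mathbf C^\Lambda,\|\cdot\|_*)\to L^2(I(\eta))^Q$ by

$$(Su)_q(t)=\sum_{l\in\Lambda}u_lF_q(z_l)e^{iz_lt}=\int T_u(t+y)\,d\alpha_q(y),\qquad1\le q\le Q.\tag{7}$$

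The second expression shows that $\|S\|\le C(\rho)$ for a prior. Since $\int_{I(r)}e^{i(k-l)t}dt=2(-1)^{k-l}\sigma_r(k-l)$, condition (R2) says precisely that

$$\det(S^*S)\ge L^{-a|\Lambda|}.\tag{8}$$

**THEOREM 3.3.** *Let $K\subset K_{\pi-\rho}$ be a region with the north pole in its interior, for example $K_{\pi-\rho}$ itself. The regular measures on $K$ contain a prevalent set. The space $V$ can be taken to have dimension at most $8$ and to contain a nonempty open set of nonnegative functions.*

So any prior on $K$ becomes regular when almost any nonnegative $v\in V$, however small, is added and the result is renormalized.

Now let $X_1,\dots,X_n$ be a random sample from $f*G$, and put $\hat m^{n,l}=n^{-1}\sum_jY^l(X_j)$. Say that a pair $(G',f')$ *fits* if

$$\|\hat f'^{\,l}\hat G'^{\,l}-\hat m^{n,l}\|<n^{-1/3}\quad\text{for all }l\le n^{1/12}.$$

Find the least $a$ for which some pair with $G'\in\mathcal G_a$ fits, and let $(G_n,f_n)$ be such a pair. If there is none, use a fixed pair. Fitting is an open condition, so the choice can be made measurably from fixed countable weakly dense sets of pairs. The construction uses only the data and the cap.

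Let $W$ be the Wasserstein distance of order 1 for the geodesic metric. We write $a_n\ll b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ if also $b_n\ll a_n$.

**THEOREM 3.4.** *There are constants $M$ and $C$, depending only on $a$ and $\rho$, with the following property. If $G\in\mathcal G_a$, $f$ is any sampling law and the integer $L\ge2$ satisfies $\min_{l\le L}|\hat f^l|\ge2L^Mn^{-1/3}$, then*

$$E\,W(G_n,G)\le C\,\frac{\sqrt{\log L}}{L}.$$

*In particular, $G_n$ is consistent for every regular prior and every nondegenerate $f$. If $G\in\mathcal G_a$ and $|\hat f^l|\ge c(1+l)^{-\beta}$ for all $l$, then*

$$E\,W(G_n,G)\ll n^{-1/(3M+3\beta)}\sqrt{\log n}.$$

We do not claim that this polynomial exponent is optimal. For Fisher–von Mises smoothness the general bound is optimal, as the next section shows.

## 4. Applications

### 4.1. Empirical Bayes estimation of the mean direction

Suppose that $f$ has a density and that the loss is $1-\mu^t\mu^*$. The Bayes rule $\mu_b(x)$ is the direction of

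$$D(x)=\int\mu f(\mu^tx)\,dG(\mu).$$

Let $L_n$ be the largest integer $L\le\log n$ such that $\|\hat m^{n,l}\|\ge n^{-1/6}$ for all $l\le L$. Put $j_n=\lfloor L_n/\sqrt{\log(L_n+2)}\rfloor$. Define $\mu_{\rm eb}(x)$ as the direction of

$$D_n(x)=\sum_{l<j_n}(2l+1)\hat f_n^l\int\mu P_l(\mu^tx)\,dG_n(\mu),$$

with an arbitrary choice at zero. Write $r(\cdot)$ for the Bayes risk at a new observation, averaged over the sample. If $G$ has a density $p$, estimate it by $p_n=\sum_{l<j_n}(2l+1)(\hat G_n^l)^tY^l$.

**THEOREM 4.1.** *Let $G$ be a regular prior, and let $f$ be nondegenerate with a square integrable density.*

(i) *We have $r(\mu_{\rm eb})\to r(\mu_b)$. If $f$ is in fact a Fisher–von Mises density, then $r(\mu_{\rm eb})-r(\mu_b)\ll(\log\log n)^3/(\log n)^2$.*

(ii) *If $p\in L^2(S^2)$, then $E\|p_n-p\|_2^2\to0$. If $f$ is a Fisher–von Mises density and $p$ belongs to the Sobolev space of order $u\in(0,2]$, then $E\|p_n-p\|_2^2\ll\{(\log\log n)^{3/2}/\log n\}^{2u}$.*

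### 4.2. Fisher–von Mises distribution

For the density $(\kappa/\sinh\kappa)e^{\kappa\mu^tx}$, Rodrigues' formula gives the coefficients

$$v_l=\frac{\kappa^{l+1}}{2^{l+1}\,l!\sinh\kappa}\int_{-1}^1(1-x^2)^le^{\kappa x}\,dx.$$

They are positive for every $\kappa>0$, and $\log(1/v_l)\sim l\log l$. Let $\mathcal F_\kappa$ be the class of all sampling laws with $|\hat f^l|\ge v_l$ for every $l$.

**THEOREM 4.2.** *For each $\rho$ there is an $a_0$ such that, for fixed $a\ge a_0$ and $\kappa>0$,*

$$\inf_{\tilde G}\ \sup_{G\in\mathcal G_a,\ f\in\mathcal F_\kappa}E\,W(\tilde G,G)\asymp\frac{(\log\log n)^{3/2}}{\log n},$$

*where the infimum is over all estimators. The estimator $G_n$ attains this order. If $f$ is known to be the Fisher–von Mises density with concentration $\kappa$, the minimax risk over $\mathcal G_a$ is of order $\log\log n/\log n$.*

On these classes, ignorance of the entire sampling law costs exactly a factor of order $\sqrt{\log\log n}$.

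## 5. Stable recovery from the directions of the Fourier coefficients

For vectors $u,v$, let $u\wedge v$ be the vector of minors $u_iv_j-u_jv_i$, $i<j$. Then $\|u\wedge v\|^2=\|u\|^2\|v\|^2-|\langle u,v\rangle|^2$. Primes do not denote derivatives.

**PROPOSITION 5.1.** *There are $M\ge4$, $C$ and $L_0$, depending only on $a$ and $\rho$, with the following property. Suppose that $G,G'\in\mathcal G_a$, $L\ge L_0$ and*

$$\|\hat G^l\wedge\hat G'^{\,l}\|\le L^{-M},\qquad0\le l\le L.$$

*Put $h=\sqrt{\log L}/L$. Then $W(G,G')\le Ch$, and*

$$\|\hat G'^{\,l}-\hat G^l\|\le C\,l^2h^2\|\hat G^l\|,\qquad0\le l\le1/h.\tag{9}$$

**PROOF.** The constants $C$ below depend on $a$ and $\rho$, but not on $M$. We take $M$ large and then $L$ large. Let $F,R$ and $F',R'$ belong to the two priors, and put $H=F\wedge F'$.

By (R1) and (4),

$$\|\hat G^l\|\ge(l+3)^{-a},\qquad l\ge0.\tag{10}$$

Let $c_l\hat G^l$ be the orthogonal projection of $\hat G'^{\,l}$ on the line through $\hat G^l$, and set $c_{-l-1}=c_l$. By (10), (4) and evenness,

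$$\begin{aligned}\|\hat G'^{\,l}-c_l\hat G^l\|&\le L^{C-M}&&(0\le l\le L),\\ |F_q'(z_l)-c_lF_q(z_l)|&\le L^{C-M}&&(|q|<|z_l|\le L).\end{aligned}\tag{11}$$

*Step 1: from integer to real degrees.* Put $\delta=\eta/6$. We claim that

$$\|H(x)\|\le L^{C-\delta M/2}\qquad\text{for real }|x|\le L/2.\tag{12}$$

The hypothesis and the claim are symmetric in the two priors, so in this step we may assume $R\ge R'$.

Fix $x$, and put $N=M\log L$, $k=\lfloor\eta N/e\rfloor$ and $\Lambda=\{l:|z_l-x|\le N\}$. For large $L$ we have $k\ge2\delta N$, $|\Lambda|\le3N$, and $|z_l|\le L-1$ on $\Lambda$. Consider functions

$$A(z)=p(z)w(z-x),\qquad w(z)=\Big(\frac{\sin(\eta z/k)}{\eta z/k}\Big)^k.$$

Here $p$ is a polynomial of degree at most $d\le C\log L$. It vanishes at the $2Q$ points $z_l$ with $|z_l|<Q$, and is normalized by $\max_{|z-x|\le N}|p(z)|=1$.

For large $M$ we have $d\le k-2$. Outside the disc, $|p(z)|\le(|z-x|/N)^d$, while $|w(y)|\le\{N/(e|y|)\}^k$ for real $y$. Hence $A$ has exponential type $\eta$, and on the real line it is bounded by 1 and is $O(y^{-2})$. Moreover,

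$$\sum_{l\notin\Lambda}|A(z_l)|\le CNe^{-2\delta N}.\tag{13}$$

We shall choose $p$ so that

$$|A(z)|\,\|H(z)\|\le L^Ce^{-\delta N}e^{2\pi|\operatorname{Im}z|},\qquad z\in\mathbf C.\tag{14}$$

If $R\le\pi/3$, take $d=2Q$. The components of $AH$ have type at most $\eta+2\pi/3\le\pi$ and lie in $PW$. Since $L^{-M}=e^{-N}$ and $2\delta<1$, (14) follows from (5), (11) and (13).

If $R>\pi/3$, consider the operator $S$ of (7) for $G$. Let $d_0$ be the number of its singular values below $e^{-\delta N}$. By (8) and $\|S\|\le C$,

$$L^{-3aN}\le C^{6N}e^{-2\delta Nd_0},$$

so $d_0\le C\log L$. On a subspace of codimension $d_0$ we have $\|Su\|\ge e^{-\delta N}\|u\|_*$. Take $d=d_0+2Q$. Counting linear conditions, we can choose $p$ as above so that

$$u_l=A(z_l)c_l,\qquad l\in\Lambda,$$

defines a vector in this subspace. Set $u_l=0$ outside $\Lambda$. By (11) and (13),

$$\sum_{l\in\mathbf Z}|u_lF_q(z_l)-A(z_l)F_q'(z_l)|\le L^Ce^{-2\delta N},\qquad|q|\le Q.\tag{15}$$

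The function $AF'_q$ has type at most $\eta+\pi-\rho=\pi-2\eta$ and is $O(y^{-2})$ on $\mathbf R$. Poisson summation therefore gives

$$\sum_{l\in\mathbf Z}A(z_l)F'_q(z_l)e^{iz_lt}=0,\qquad t\in I(\eta).$$

This identity expresses the fact that $G'$ avoids the cap. With (15) it yields $\|Su\|\le L^Ce^{-2\delta N}$, and thus $\|u\|_*\le L^Ce^{-\delta N}$.

Define

$$B(z)=\frac1{2\pi}\int_{|t|\le\pi-R-\eta}T_u(t)e^{-izt}\,dt.$$

The range of integration and $I(R+\eta)$ together form an interval of length $2\pi$. By Bessel's inequality, $\sum_l|B(z_l)-u_l|^2\le\|u\|_*^2$. The components of $E=BF-AF'$ have type at most $\pi-\eta$ and lie in $PW$. So (5) and (15) give

$$\|E(z)\|\le L^Ce^{-\delta N}e^{\pi|\operatorname{Im}z|}.$$

Since $AH=-F\wedge E$, (14) follows.

It remains to divide by $A$. We have $|\sin\xi/\xi|\ge e^{-|\xi|^2}$ for $|\xi|\le1$. Hence there is $\vartheta\in(0,1)$, depending only on $\eta$, such that $|w(z)|e^{-2\pi|z|}\ge e^{-\delta N/2}$ for $|z|\le\vartheta N$. On the circle $|z-x|=\vartheta N$, (14) now gives $|p|\,\|H\|\le L^Ce^{-\delta N/2}$.

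The mean of $\log|z-\zeta|$ on this circle is $\log\max(\vartheta N,|\zeta-x|)$, which is at least $\log(N+|\zeta-x|)-\log(1+1/\vartheta)$. Factoring $p$ and using its normalization, we find that the mean of $\log|p|$ is at least $-d\log(1+1/\vartheta)\ge-C\log L$. Since $\log\|H\|$ is subharmonic, (12) follows.

*Step 2: from directions to lengths.* In the upper half-plane, $e^{i(R+R')z}H(z)$ is bounded by $C$. The interval $[-L/2,L/2]$ has harmonic measure at least $1/2$ at points of the upper half-disc $|z|\le L/2$. By the two constants theorem, (12), evenness and (R1), a sufficiently large $M$ gives

$$\|H(z)\|\le L^{-a-5}\|F(z)\|\,\|F'(z)\|,\qquad|z|\le L/2.$$

Put $\gamma=\langle F',F\rangle/\|F\|^2$, with the Hermitian product linear in its first argument. On this disc,

$$\|F'-\gamma F\|\le L^{-a-5}\|F'\|,\qquad\tfrac12\|F'\|\le|\gamma|\,\|F\|\le\|F'\|.\tag{16}$$

Thus $\gamma$ has a smooth logarithm there. The logarithm is even, because $\log\gamma(z)-\log\gamma(-z)$ is continuous, lies in $2\pi i\mathbf Z$ and vanishes at 0. Differentiation gives

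$$\bar\partial\gamma=\langle F'-\gamma F,\ dF/dz\rangle/\|F\|^2,$$

so $|\bar\partial\log\gamma|\le CL^{-5}$ by (16) and (R1). The area integral

$$v(z)=\frac1\pi\iint_{|\xi|\le L/2}\frac{\bar\partial\log\gamma(\xi)}{z-\xi}\,d^2\xi$$

is even, is $O(L^{-4})$ and satisfies $\bar\partial v=\bar\partial\log\gamma$ in the disc.

Since $F_0(1/2)=F_0'(1/2)=1$, (16) gives $\gamma(1/2)=1+O(L^{-4})$. Let $\Psi$ be $\log\gamma-v$ minus its value at $1/2$. Then $\Psi$ is even and holomorphic in $|z|<L/2$, and

$$\gamma=e^{\Psi}\{1+O(L^{-4})\},\qquad\Psi(1/2)=0.$$

By (3), (R1) and (16),

$$\operatorname{Re}\Psi(z)=(R'-R)|\operatorname{Im}z|+O(\log L).$$

The mean value property on $|z|=L/4$ forces $|R'-R|\le C(\log L)/L$. Consequently $|\operatorname{Re}\Psi|\le C\log L$ throughout the disc.

Being even, $\Psi$ is a holomorphic function of $\zeta=h^2(z^2-1/4)$ on $|\zeta|\le(\log L)/5$, and it vanishes at $\zeta=0$. The Borel–Carathéodory inequality gives $|\Psi|\le C|\zeta|$ for $|\zeta|\le2$. On that disc write

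$$e^\Psi=\Xi(\zeta)=1+\sum_{k\ge1}\gamma_k\zeta^k,\qquad|\gamma_k|\le C.$$

For $1\le l\le1/h$, (11) and (R1) give $|\gamma(z_l)-c_l|\le L^{C-M}$. Using (10) and (11) once more, with $M$ large,

$$\big\|\hat G'^{\,l}-\Xi\big(h^2l(l+1)\big)\hat G^l\big\|\le CL^{-4}\|\hat G^l\|.\tag{17}$$

For $l=0$ the left side is zero. This proves (9).

*Step 3: the Wasserstein bound.* Let $\psi$ be 1-Lipschitz and vanish at some point, and put $j=\lfloor1/(2h)\rfloor$. Smooth $\psi$ with the sampling density proportional to $\{\sin(j'\theta/2)/\sin(\theta/2)\}^4$, where $j'=\lfloor j/2\rfloor+1$. This Jackson kernel has mean angle $O(1/j)$. The result is a spherical polynomial $\psi_j$ of degree at most $j$ with

$$\|\psi-\psi_j\|_\infty\le C/j.\tag{18}$$

The Laplacian is $\Delta=Z_1^2+Z_2^2+Z_3^2$, where the $Z_i$ generate the rotations about the coordinate axes. Smoothing commutes with rotations, so $\|Z_i\psi_j\|_\infty\le1$. Bernstein's inequality along the orbits gives $\|\Delta^k\psi_j\|_\infty\le3^kj^{2k-1}$ for $k\ge1$. By (17),

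$$\int\psi_j\,d(G'-G)=\sum_{k\ge1}\gamma_kh^{2k}\int(-\Delta)^k\psi_j\,dG+O(j^2L^{-4}).$$

Since $3h^2j^2\le3/4$, this is $O(h)$. Together with (18) and Kantorovich duality, it gives $W(G,G')\le Ch$. □

## 6. Identifiability and consistency proofs

**PROOF OF THEOREM 3.1.** (i) If the interior of $K$ were contained in $-K$, then $K=-K$. So we can place the north pole at an interior point whose antipode is outside $K$. Let $\rho$ be the distance from that antipode to $K$, and take the prevalent set of Theorem 3.3.

The priors $G,G'$ belong to a common class $\mathcal G_a$. By (2) and nondegeneracy, $\hat G^l\wedge\hat G'^{\,l}=0$ for all $l$. Letting $L\to\infty$ in Proposition 5.1 gives $G=G'$. By (2) and (10), $f$ and $f'$ have the same Legendre coefficients, so they are equal.

(ii) Let $G^-$ be the antipodal image of $G$, and put $TG=(1-t)G+tG^-$. Choose $t\in(0,1/2)$ so small that

$$f'(y)=\{(1-t)f(y)-tf(-y)\}/(1-2t)$$

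is positive on $[-1,1]$. The map $T$ multiplies odd degrees by $1-2t$, and passage from $f$ to $f'$ divides them by $1-2t$. Even degrees are unchanged. Thus $f'*TG=f*G$.

If $\mathcal S$ is prevalent with space $V$, then $\mathcal S\cap T^{-1}\mathcal S$ is prevalent with space $V+T^{-1}V$. Take $\tau\ne\tau^-$ with a density bounded away from zero on $K$, perturb it slightly within that space, and normalize. This gives a prior $G\in\mathcal S$ with $TG\in\mathcal S$ and $TG\ne G$. □

**PROOF OF THEOREM 3.4.** Let $\Omega_n$ be the event that the true pair fits. Since $E\|\hat m^{n,l}-\hat m^l\|^2\le1/n$, Chebyshev's inequality gives $P(\Omega_n^c)\le2n^{-1/4}$. On $\Omega_n$ we have $G_n\in\mathcal G_a$ and, for $l\le n^{1/12}$,

$$\|\hat f_n^l\hat G_n^l-\hat f^l\hat G^l\|\le2n^{-1/3},\qquad|\hat f^l|\,\|\hat G^l\wedge\hat G_n^l\|\le2n^{-1/3}.\tag{19}$$

Take $M$ from Proposition 5.1. The condition on $L$ implies $L\le n^{1/12}$, and the proposition applies on $\Omega_n$ if $L\ge L_0$. Since $W\le\pi$, the event $\Omega_n^c$ and the case $L<L_0$ affect only the constant. The last two assertions follow by taking $L$ as large as the condition allows. □

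**PROOF OF THEOREM 4.1.** Let $G\in\mathcal G_a$, and work on $\Omega_n$ with $n$ large. By (10), $L_n$ is at least any $L\le\log n$ for which $|\hat f^l|(l+3)^{-a}\ge2n^{-1/6}$ for all $l\le L$. Hence $j=j_n$ exceeds a deterministic sequence tending to infinity. In the Fisher–von Mises case that sequence can be taken of order $\log n/(\log\log n)^{3/2}$.

For $l\le L_n$ we have $|\hat f^l|\ge\|\hat m^l\|\ge n^{-1/6}/2$. By (19), Proposition 5.1 applies with $L=L_n$, in either order of the priors. So for $l\le j$,

$$\|\hat G_n^l-\hat G^l\|\le C(l/j)^2\min(\|\hat G^l\|,\|\hat G_n^l\|).$$

Also, by (19),

$$|\hat f_n^l-\hat f^l|\,\|\hat G_n^l\|\le|\hat f^l|\,\|\hat G_n^l-\hat G^l\|+2n^{-1/3}.$$

With (10) for $G_n$, this gives $|\hat f_n^l-\hat f^l|\le C\{(l+1)/j\}^2|\hat f^l|$.

Multiplication by a coordinate $\mu_i$ is an $L^2$ contraction and connects degree $l$ only with degrees $l\pm1$. Hence the degree $l$ coefficient vector of $\mu_i(G_n-G)$ has norm at most $C\{(l+1)/j\}^2$ for $l<j$. Put $w_l=\min[1,\{(l+1)/j\}^4]$. Parseval's identity yields

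$$\|D_n-D\|_2^2\le C\sum_l(2l+1)|\hat f^l|^2w_l,\qquad\|p_n-p\|_2^2\le C\sum_l(2l+1)\|\hat G^l\|^2w_l.$$

Under the respective $L^2$ assumptions both sums tend to zero, by dominated convergence. The first is $O(j^{-4})$ for a Fisher–von Mises density. The second is $O(j^{-2u})$ under the Sobolev condition.

Given the sample, the excess Bayes risk is

$$\int(\|D\|-\mu_{\rm eb}^tD)\,d\omega\le2\|D_n-D\|_2.$$

On $\Omega_n^c$ it is at most 2, and $\|p_n\|_2\le j_n\le\log n$. These contributions are negligible. □

## 7. The minimax rate

**PROOF OF THEOREM 4.2.** *Upper bounds.* For $L=\lfloor\log n/(4\log\log n)\rfloor$ we have $\min_{l\le L}v_l\ge n^{-1/4-o(1)}$, so Theorem 3.4 gives the first upper bound. If $f$ is known, choose any prior that fits together with $f$. On $\Omega_n$ its coefficients up to degree $L$ have error at most $n^{-1/13}$ for large $n$. By (18), its risk is $O(1/L)$.

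For the lower bounds, put instead $L=\lceil3\log n/\log\log n\rceil$. Then, for large $n$,

$$\sum_{l>L}(2l+1)v_l\le n^{-2}.\tag{20}$$

Fix $R=\frac12\min(\pi/3,\pi-\rho)$. All priors below are carried by $K_{2R}$, so only (R1) needs checking. Constants in the construction of the priors depend only on $R$. We shall move a small blur from the error into the prior, and then restore (R1) without changing the first $L$ degrees.

*A base prior.* Let $\lambda$ be the average of the uniform distributions on $[0,2\pi)$ and on $\{0,\pi/2,\pi,3\pi/2\}$. Let $G_0$ be the prior proportional to

$$(\cos\theta-\cos R)_+^{1/2}(2+\sin\theta\cos\phi)\sin\theta\,d\theta\,\lambda(d\phi).$$

On trigonometric polynomials of degree at most 2, $\lambda$ agrees with the uniform distribution. By Lemma 2.1, $F_{-1}=0$, while $F_0$ and $F_1$ are positive multiples of $\hat\beta_{R,1}$ and $\hat\beta_{R,2}$. So $G_0$ satisfies (R1). It gives positive mass to the great circle $\{\mu_2=0\}$, and $G_0\ge c\,d\omega$ on $K_{3R/4}$.

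*Perturbations invisible up to degree $L$.* Uniformly on $[R/4,R/2]$, as $x\to\infty$ [Gradshteyn and Ryzhik (2007), 8.721],

$$P^{-1}_{x-1/2}(\cos\theta)=x^{-3/2}\Big\{\sqrt{\tfrac2{\pi\sin\theta}}\cos(x\theta-3\pi/4)+O(1/x)\Big\}.\tag{21}$$

Put $U=C_1L$ with $C_1\ge4$ large, and let $x\ge U$. A real trigonometric polynomial of degree at most $L$ changes sign at most $2L$ times. It therefore keeps one sign on at least half of the periods of this cosine in $[R/4,R/2]$. So its $L^1$ distance from the function (21) on that interval is at least $cx^{-3/2}$.

By duality there is a function $w_x$ on the interval, with $|w_x|\le1$, that is orthogonal to all these polynomials and has integral at least $cx^{-3/2}$ against (21). The measure $\tau_x=w_x(\theta)\sin\phi\,d\theta\,d\phi$ satisfies $|\tau_x|\le C\,d\omega$ and

$$\hat\tau_x^l=0\ \ (l\le L),\qquad F_0(\cdot\,;\tau_x)=F_1(\cdot\,;\tau_x)=0,\qquad F_{-1}(x;\tau_x)\ge cx^{-3/2}.\tag{22}$$

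*Known $f$.* For a small constant $c>0$, $G_0+c\tau_U$ is a prior. It satisfies (R1), since the perturbation only increases $\|F\|$. On the band $R/4\le\theta\le R/2$, the function

$$U^{-1}(\sin\theta)^{-1/2}\cos(U\theta-3\pi/4)\sin\phi$$

has a bounded Lipschitz constant. By (21), its integral against $\tau_U$ is at least $c/U$. The two priors are thus at distance at least $c/L$.

By (20) and (22), their marginal densities differ by at most $2n^{-2}$. The laws of the samples are then at total variation distance $O(1/n)$. Le Cam's two point bound gives the lower bound $c/L$.

*A blur.* Put $r=(\log U)/U$ and $h=\sqrt{\log U}/U$. We use the Kaiser window [Kaiser and Schafer (1980)], whose transform is

$$\Phi(z)=\frac{\sin(r\sqrt{z^2-U^2})}{\sqrt{z^2-U^2}}=\int_0^rI_0\big(U\sqrt{r^2-t^2}\big)\cos zt\,dt,$$

where $I_0$ is the modified Bessel function. The weight is positive and decreasing, so $\Phi$ is a positive mixture of the functions $\hat\beta_{t,0}$, $0<t\le r$. Put $\hat g(z)=\Phi(z)/\Phi(1/2)$. By Lemma 2.1(i) with $b=q=0$, there is a sampling law $g$, with angle $\Theta\le r$, such that $\hat g^l=\hat g(z_l)$.

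For $|z|\le U/2$, let $y=\sqrt{U^2-z^2}$ with positive real part. Then $|U-y|\le|z|^2/U$ and $\Phi(z)=\sinh(ry)/y$. Hence

$$\hat g(z)=\frac Uy\exp\Big\{-\frac{h^2z^2U}{U+y}\Big\}\{1+O(U^{-3/2})\}.\tag{23}$$

The zeros of $\hat g$ form the set $Z=\{\pm x_k:k\ge1\}$, where $x_k=\sqrt{U^2+(\pi k/r)^2}$. We claim that, uniformly in large $n$,

$$|\hat g(z)|\ge c(1+|z|)^{-3}e^{r|\operatorname{Im}z|}\min\{1,\operatorname{dist}(z,Z)\}.\tag{24}$$

For $|z|\le U/2$, (23) gives $|\hat g(z)|\ge ce^{-r|z|/2}$. This suffices, because $r|z|\le\max(1,\log|z|)$.

For $|z|\ge U/2$, put $\xi=r\sqrt{z^2-U^2}$. Then $|\operatorname{Im}\xi|\ge r|\operatorname{Im}z|$, $|\xi|\le3r|z|$ and $1/r\le2|z|$. Moreover $\Phi(1/2)\to1/2$, and

$$|\sin\xi/\xi|\ge c(1+|\xi|)^{-1}e^{|\operatorname{Im}\xi|}\min\{1,\operatorname{dist}(\xi,\pi\mathbf Z\setminus\{0\})\}.$$

If $|\xi\mp\pi k|=d\le1$, then $|z|\operatorname{dist}(z,Z)\le|z^2-x_k^2|\le16d|z|^2$. These facts prove (24).

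We also have $F(z;g*G_0)=\hat g(z)F(z;G_0)$. Indeed, the difference has type at most $\pi/3$, is bounded on $\mathbf R$, and vanishes at every $z_l$ with $|z_l|>1$. Its product with $(z^2-1/4)\{\sin(z/2)/z\}^3$ lies in $PW$, and is zero by (5).

*Restoring regularity.* Let $t_k$ be independent and uniform on $[-1,1]$, and put $\tau=\sum_kt_kx_k^{-2}\tau_{x_k}$. Note that $\sum_kx_k^{-2}\le r^2/6<1$. By (22), conditioning on all coefficients except $t_k$,

$$P\{|F_{-1}(x_k;\tau)|\le cx_k^{-11/2}\}\le x_k^{-2}.$$

We can therefore fix the $t_k$ so that none of these events occurs. The function $F_{-1}(\cdot\,;\tau)$ is even and has a bounded derivative on $|\operatorname{Im}z|\le1$. So for some $c'>0$,

$$|F_{-1}(z;\tau)|\ge c'(1+|z|)^{-6}\quad\text{whenever }\operatorname{dist}(z,Z)\le c'(1+|z|)^{-6}.\tag{25}$$

Let $G_1=g*G_0+\tau$. For large $n$ this is a prior on $K_{R+r}$, because $g*G_0\ge c\,d\omega$ on $K_{R/2}$ and $|\tau|\le Cr^2d\omega$. Furthermore,

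$$\|F(z;G_1)\|^2=|\hat g(z)|^2\|F(z;G_0)\|^2+|F_{-1}(z;\tau)|^2.$$

By (24) and (25), $G_1$ satisfies (R1) with radius $R+r$ and an order independent of $n$. Let $a_0$ be large enough for all three priors constructed.

*Separation.* By (23), $\hat g^l\to e^{-1/2}$ for $l=\lceil1/h\rceil$. Bernstein's inequality gives $1-P_l(\cos\Theta)\le l\Theta$, so $E\Theta\ge ch$. Also $1-\hat g^1=o(h)$, again by (23).

Draw $X$ from $g$ about $\mu$. For every $\mu$ we have $E|X_2|\ge\hat g^1|\mu_2|\ge|\mu_2|-o(h)$. If $\mu_2=0$, then $E|X_2|=(2/\pi)E\sin\Theta\ge ch$. Testing against the 1-Lipschitz function $|\mu_2|$, and using $r^2=o(h)$, we obtain $W(G_0,G_1)\ge ch$.

*Indistinguishability.* Let $f_0$ be the Fisher–von Mises density. Let $f_1$ have coefficients $v_l/\hat g^l$ for $l\le L$ and $v_l$ for $l>L$. By (23), and because $g$ is a sampling law, $1\le1/\hat g^l\le Ce^l$ for $l\le L$. Also $\hat g^l\to1$ for fixed $l$. Dominated convergence shows that $f_1\to f_0$ uniformly. Thus $f_1$ is a positive density in $\mathcal F_\kappa$ for large $n$.

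The marginals $f_0*G_0$ and $f_1*G_1$ agree up to degree $L$. By (20), their densities differ by at most $2n^{-2}$. Le Cam's bound gives a minimax risk of at least $ch$, and $h\asymp(\log\log n)^{3/2}/\log n$. □

## APPENDIX

**PROOF OF LEMMA 2.1.** (i) Orthogonality in $\phi$ removes the other orders. Insert (1), exchange the integrals and substitute $x=\cos\theta$. The inner integral becomes

$$\int_{\cos r}^{\cos t}(\cos t-x)^{|q|-1/2}(x-\cos r)^{b-|q|-1/2}\,dx,$$

which is a positive constant times $(\cos t-\cos r)^b$.

(ii) Write $\beta_b=\beta_{r,b}$ and $\partial=d/dt$. In the sense of distributions,

$$(\partial^2+b^2)\beta_b+b(2b-1)\cos r\,\beta_{b-1}=b(b-1)\sin^2r\,\beta_{b-2},\qquad b\ge2,$$

$$(\partial^2+1)\beta_1+\cos r\,\beta_0=\sin r\,(\delta_r+\delta_{-r}),\qquad\partial\beta_0=\delta_{-r}-\delta_r.$$

Descend from $\beta_{b+1},\beta_b$ to $\beta_1,\beta_0$, and solve for $\delta_{\pm r}$. Taking Fourier transforms gives the inequality. □

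**PROOF OF THEOREM 3.3.** Let $R$ be the largest colatitude in $K$. Let $\mathcal S$ consist of the measures on $K$ that satisfy (R1) and (R2) with this $R$ and some $a$. This is a countable union of closed sets. It is invariant under positive scaling, since a constant factor can be absorbed by increasing $a$.

*Perturbations supported in $K$.* For $|q|\le Q$ we construct smooth functions $d_q(\theta,\phi)$ on $0<\theta<R$, supported in $K$, such that

$$\int d_q(\theta,\phi)e_j(\phi)\,d\phi=\int e_qe_j\,d\phi,\qquad|j|\le Q.\tag{26}$$

Near $\theta=0$ take $d_q=e_q$. Every parallel with $0<\theta<R$ meets the interior of $K$, by connectedness. Near such a parallel, take a nonnegative bump in $\phi$ on a small arc inside $K$, and multiply it by a combination of the $e_j$. The Gram matrix of the $e_j$ weighted by the bump is positive definite, so (26) can be solved.

At a point $(R,\phi_0)\in K$, the Lipschitz condition provides a triangle in $K$ of the form $|\phi-\phi_0-c_1(R-\theta)|<c_2(R-\theta)$, for $\theta<R$ close to $R$. Use a fixed bump rescaled to these arcs. After the change of variable, the Gram matrix is analytic in $\theta$ at $R$, and it is nonsingular for $\theta<R$. Its inverse therefore has at most a pole at $R$.

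A partition of unity in $\theta$ joins these solutions. Each derivative of the resulting $d_q$ grows at most like a power of $(R-\theta)^{-1}$ as $\theta\to R$.

For $r\le R$, let $\chi_{q,r,b}$ be the density in (6) with $e_q$ replaced by $d_q$. By (26), it has the same transforms $F_j$, $|j|\le Q$, as (6). Fix $b$ so large that these functions, with exponents $b$ and $b+1$, belong to $C^{s+2}(S^2)$.

Now let $\tau$ be any finite signed measure on $K$. Constants may depend on all objects fixed so far.

*Condition (R1).* Add to $\tau$ a combination of the six functions $\chi_{q,R,b},\chi_{q,R,b+1}$, $|q|\le1$, with coefficient vector $t$ in a fixed bounded cube. Put $\Upsilon_t(z)=e^{-R|\operatorname{Im}z|}\|F(z)\|$.

Each of the three components of $F$ depends on its own pair of coefficients. By Lemma 2.1, for fixed $|z|\le k$ and $0<\varepsilon<1$, the set $\{t:\Upsilon_t(z)\le\varepsilon\}$ has measure at most $C(k^C\varepsilon)^3$.

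By (3), $\Upsilon_t$ is Lipschitz on $\mathbf C$, uniformly in $t$. The disc $|z|\le k$ has an $\varepsilon$-net of $C(k/\varepsilon)^2$ points. Hence, for some $C_2$,

$$\operatorname{Leb}\Big\{t:\min_{|z|\le k}\Upsilon_t(z)\le\varepsilon\Big\}\le Ck^{C_2}\varepsilon.$$

Take $\varepsilon=k^{-C_2-2}$ for $k=2,3,\dots$ and apply the Borel–Cantelli lemma. For almost every $t$ the minimum exceeds $k^{-C_2-2}$ for all large $k$. This implies (R1) for some $a$. The cube was arbitrary.

*Condition (R2).* Put $r_j=jR/J$ and

$$\chi=\sum_{j=1}^J(\chi_{2j-1,r_j,b}+\chi_{2j,r_j,b+1}).$$

Let $S_\chi$ be the operator (7) for $\chi\,d\omega$. The components of $S_\chi u$ are positive multiples of the convolutions $T_u*\beta_{r_j,b}$ and $T_u*\beta_{r_j,b+1}$ on $I(\eta)$. They are trigonometric polynomials in $t/2$ of degree at most $2L+1$.

On a fixed interval, such a polynomial satisfies the Markov–Videnskii inequality $\|\partial T\|_\infty\le CL^2\|T\|_\infty$ [Borwein and Erdélyi (1995), Chapter 5]. It follows that $\|T\|_\infty\le CL\|T\|_2$, and hence that $\|\partial T\|_2\le CL^3\|T\|_2$. Lemma 2.1(ii) now gives

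$$\|T_u(\cdot\pm r_j)\|_{L^2(I(\eta))}\le L^C\|S_\chi u\|.$$

Since $R/J\le\eta$, the intervals $I(\eta)\pm r_j$ cover $I(R+\eta)$. Therefore $\|u\|_*\le L^C\|S_\chi u\|$, and $\det(S_\chi^*S_\chi)\ge L^{-C|\Lambda|}$.

For $\tau+t\chi\,d\omega$ with $t$ real, the determinant in (8) is a polynomial in $t$ of degree $2|\Lambda|$. Its leading coefficient is $\det(S_\chi^*S_\chi)$. By a theorem of Pólya, a monic polynomial of degree $k$ has modulus at most $\varepsilon^k$ on a subset of $\mathbf R$ of measure at most $4\varepsilon$ [see Aigner and Ziegler (2018)]. So the determinant is at least $L^{-(C+8)|\Lambda|}$ outside a set of measure $4L^{-4}$.

For each $L$ there are at most $(2L+1)^2$ sets $\Lambda$. By the Borel–Cantelli lemma, for almost every $t$ the bound holds for all $\Lambda$ and all large $L$. The finitely many remaining determinants are nonzero for almost every $t$, and are covered by increasing $a$. This proves (R2).

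By Fubini's theorem, the span of the seven functions used above shows that $\mathcal S$ is prevalent. Each of them is bounded by a multiple of $\operatorname{dist}(\cdot,S^2\setminus K)^{s+2}$. Adjoin the $(s+2)$th power of a regularized distance to the complement of $K$ [Stein (1970), Chapter VI]. This $C^s$ function dominates the other seven up to constants, so the enlarged space contains a nonempty open set of nonnegative functions. □

## REFERENCES

AIGNER, M. and ZIEGLER, G. M. (2018). A theorem of Pólya on polynomials. In *Proofs from THE BOOK*, 6th ed. Springer, Berlin.

BORWEIN, P. and ERDÉLYI, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

CAPITAO-MINICONI, J. and GASSIAT, E. (2023). Deconvolution of spherical data corrupted with unknown noise. *Electron. J. Stat.* **17**. doi:10.1214/23-EJS2106.

DELAIGLE, A. and HALL, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. Roy. Statist. Soc. Ser. B* **78** 231–252.

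DELATTRE, S., HOFFMANN, M., PICARD, D. and VARESCHI, T. (2012). Blockwise SVD with error in the operator and application to blind deconvolution. *Electron. J. Stat.* **6** 2274–2308.

GASSIAT, E., LE CORFF, S. and LEHÉRICY, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50** 303–323.

GRADSHTEYN, I. S. and RYZHIK, I. M. (2007). *Table of Integrals, Series, and Products*, 7th ed. Academic Press, Amsterdam.

HEALY, D. M., JR., HENDRIKS, H. and KIM, P. T. (1998). Spherical deconvolution. *J. Multivariate Anal.* **67** 1–22.

HEALY, D. M., JR. and KIM, P. T. (1996). An empirical Bayes approach to directional data and efficient computation on the sphere. *Ann. Statist.* **24** 232–254.

HÖRMANDER, L. (1967). Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.* **73** 943–949.

HUNT, B. R., SAUER, T. and YORKE, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** 217–238.

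JAFFE, A. Q., SANTORO, L. V. and SEN, B. (2026). Nonparametric Riemannian empirical Bayes, and denoising measurements on manifolds. arXiv:2606.11183.

JANG, K. E. and YE, J. C. (2007). Single channel blind image deconvolution from radially symmetric blur kernels. *Optics Express* **15** 3791–3803.

JOHANNES, J. and SCHWARZ, M. (2013). Adaptive circular deconvolution by model selection under unknown error distribution. *Bernoulli* **19** 1576–1611.

KAISER, J. F. and SCHAFER, R. W. (1980). On the use of the $I_0$-sinh window for spectrum analysis. *IEEE Trans. Acoust. Speech Signal Process.* **28** 105–107.

KERKYACHARIAN, G., PHAM NGOC, T. M. and PICARD, D. (2011). Localized spherical deconvolution. *Ann. Statist.* **39** 1042–1068.

KIM, P. T. and KOO, J.-Y. (2002). Optimal spherical deconvolution. *J. Multivariate Anal.* **80** 21–42.

MEISTER, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16** 63–76.

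OLVER, F. W. J., LOZIER, D. W., BOISVERT, R. F. and CLARK, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press.

SCHWARZ, M. and VAN BELLEGEM, S. (2010). Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.* **80** 236–241.

STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.

XU, G., LIU, H., TONG, L. and KAILATH, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43** 2982–2993.
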